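# Community Detection on Mixture Multi-layer Networks with Many Classes of Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixture multi-layer stochastic block model with $n$ nodes, $L\le n$ layers, edge probabilities of order $p$, and an arbitrary number $m$ of layer classes. Jing, Li, Lyu and Xia recover the global communities with polynomially small error, under a sparsity condition that is typically exponential in $m$. For balanced and separated classes, we show that $Lnp\ge Cm$ suffices. Each local partition is then recovered with the error exponent that would be optimal if the layer labels were known. For assortative layers this takes polynomial time once $Lnp\ge Cm^2$. No warm start or logarithmic factor is needed. In a symmetric model we prove matching lower bounds. The order $m$ is statistically necessary, and global consistency has a sharp threshold at order $m\log m$. When $Lnp\le cm^2$, polynomials of degree $c/(np)$ fail to estimate the memberships, which matches our running time $\exp\{O(\log L/(np))\}$ in that range.

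## 1 Introduction

A multi-layer network records several kinds of relations among the same nodes, and different relations may split the nodes differently. The mixture multi-layer stochastic block model (MMSBM) of Jing et al. (2020) describes this situation. Every layer belongs to one of $m$ latent classes, and every class has its own *local* communities. Their common refinement gives the $\bar K$ *global* communities. Jing et al. proposed the tensor method TWIST. Their Theorem 3 states that, from a warm start, TWIST misclassifies a fraction $O(\kappa_0^6r^2\log n/(Lnp))$ of the nodes, provided that

$$
Lnp\gtrsim(\bar K+\kappa_0^2r^2\log^2n)\,\frac{\kappa_0^6r^2}{m}\,\log^2(\kappa_0r)\log^2n. \tag{1.1}
$$

Here $r\ge m$ and $\kappa_0$ are the rank and condition number of the global membership matrix.

Much of the later work concerns the layer labels. Fan et al. (2022) analyzed alternating minimization. Pensky and Wang (2021) and Pensky (2025) treated more general multiplex models. Lyu et al. (2023) found the optimal exponent for layer clustering when $m=2$, with an initialization that assumes $Lnp\gtrsim\log^6n$. Wang et al. (2026) allowed layer-specific densities, and their rate agrees with that of TWIST in the homogeneous case. For nodes, optimal exponents are known when the layers share a partition (Paul and Chen, 2016) or perturb a common one (Chen et al., 2022). Lei et al. (2024) found a computational barrier caused by cancellation between assortative and disassortative layers. To our knowledge, the right dependence on $m$ for recovering the node memberships has not been determined.

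This dependence matters even for moderate $m$. Suppose each class bisects the nodes independently, as in simulations of Jing et al., and $2^m\ll n$. Then $\bar K=2^m$, $r=m+1$ and $\kappa_0^2\asymp m$. For classes of equal size the guarantees compare as follows, where $h_\theta$ is the explicit constant of Section 2.3.

| Method | Required order of $Lnp$ | Fraction of global errors |
|---|---|---|
| TWIST | $(2^m+m^3\log^2n)\,m^4\log^2n$ | $O(m^5\log n/(Lnp))$ |
| This paper, polynomial time | $m^2$ | $m\,e^{-(1-\varepsilon)h_\theta Lnp/m}$ |
| This paper, subset search | $m$ | $m\,e^{-(1-\varepsilon)h_\theta Lnp/m}$ |

We make three contributions.

First, we give a procedure that lists candidate probability matrices, lets each layer select one, and lets the edges vote on the node labels. Its guarantee is non-asymptotic and does not involve $\bar K$, $r$ or $\kappa_0$.

Secondly, we show that its error exponent and the condition $Lnp\gtrsim m$ are optimal. This yields a sharp threshold for consistent global clustering.

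Finally, we give low-degree evidence that the gap between $m$ and $m^2$ is intrinsic, even though all layers are assortative. The tool is a new inequality for the cumulants of the mean adjacency tensor.

Section 2 describes the model and Section 3 the procedure. Section 4 collects preliminary results, Section 5 states the main theorems, and Section 6 discusses their limits. The proofs follow the references.

## 2 Model framework

### 2.1 Mixture multi-layer stochastic block model

Class $j\in[m]$ has a partition $\mathbb V^j=\{\mathcal V^j_a\}_{a\le K_j}$ of $[n]$ with membership matrix $Z_j$, and a symmetric matrix $B_j\in[0,p]^{K_j\times K_j}$, where $p\le1$. Put $P_j=Z_jB_jZ_j^\top$. Layer $l\in[L]$ has a label $\ell_l\in[m]$. We observe symmetric matrices $A_l$ with independent entries

$$
A_l(i,i')\sim\mathrm{Bern}\big(P_{\ell_l}(i,i')\big),\qquad i<i'.
$$

Loops are discarded. Write $S_j=\{l:\ell_l=j\}$, $L_j=|S_j|$ and $\mathbb L=\{S_j\}_{j\le m}$. All these parameters are deterministic unless stated otherwise.

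### 2.2 Local versus global memberships

Let $\bar Z=(Z_1,\dots,Z_m)$ and $r=\operatorname{rank}\bar Z$. The global partition $\bar{\mathbb V}$ groups the nodes that have equal rows in $\bar Z$.

For two partitions of a set, the loss $\mathcal L$ is the least number of elements whose removal makes them equal. When they have the same number of parts, this is the usual Hamming error up to relabeling.

### 2.3 A symmetric model

Our lower bounds concern the following *symmetric model*, with $\theta\in(0,1)$ fixed. The vectors $x_1,\dots,x_m\in\{\pm1\}^n$ and the labels $\ell_l$ are independent and uniform, and

$$
P_j(i,i')=\tfrac p2\big(1+\theta x_j(i)x_j(i')\big).
$$

We write $h_\theta=\frac12(1-\sqrt{1-\theta^2})$.

## 3 Methodology: LSV

### 3.1 List, select and vote (LSV)

The inputs are $m$, $p$, an accuracy $\varepsilon\in(0,1/2]$, and the regularity parameter $\beta\ge2$ of Condition 1 below. For a large absolute constant $C_1$, set

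$$
\eta=(\varepsilon/\beta)^{C_1/\varepsilon},\qquad \rho=\eta^3,\qquad \Lambda=\eta^{-20},\qquad t=\lceil\eta^{-10}/(np)\rceil.
$$

Matrices are compared by $\operatorname{dist}(M,M')=\|M-M'\|_F/(np)$.

We use a routine $\mathrm{Group}(s,h)$ on an indexed family of points. A point is a *core point* if at least $h$ points, itself included, lie within distance $2s$ of it. Join core points at distance at most $6s$, and take the connected components as groups. Assign the other points to these groups arbitrarily.

**Step 0: Splitting.** Independently give each observed edge the color 1, 2 or 3 with probability $\rho$ each, and the color 4 otherwise. Let $A_l^{(k)}$ be the part of $A_l$ with color $k$. Put $X_l^{(k)}=A_l^{(k)}/\rho$ for $k\le3$, and $X_l^{(4)}=A_l^{(4)}$.

**Step 1: List.** Form candidates in one of two ways.

- *Subset version.* Let $\mathcal C$ be the compact convex set of matrices $M\in[0,p]^{n\times n}$ of the form $M(i,i')=p\langle a_i,b_{i'}\rangle$ with $\|a_i\|\le1$ and $\|b_{i'}\|\le\sqrt\beta$. For every set $S$ of $t$ layers, project $X_S=t^{-1}\sum_{l\in S}X_l^{(1)}$ onto $\mathcal C$ in Frobenius norm. This is a semidefinite program. The candidate $M_S\in[0,p]^{n\times n}$ is its solution, computed to within $\eta$ in $\operatorname{dist}$.

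- *Spectral version.* If $Lnp>\sqrt n$, let $\widehat\Sigma=\sum_lX_l^{(1)}$. Otherwise, take the simple graph formed by all edges of color 1 and delete the edges at its $\lceil1/(Lp)\rceil$ nodes of highest degree. In that case $\widehat\Sigma$ is the resulting adjacency matrix divided by $\rho$.

  Let $\Pi$ project onto the $\lfloor\beta m\rfloor$ leading singular vectors of $\widehat\Sigma$. Let $M_l$ be $\Pi X_l^{(2)}\Pi$ with entries clipped to $[0,p]$. Keep $M_l$ as a candidate if $\operatorname{dist}(M_l,M_{l'})\le6\eta$ for at least $L/(2\beta m)$ indices $l'$.

The list $\mathcal M$ is a maximal family of candidates whose pairwise distances exceed $12\eta$.

**Step 2: Network classes.** Layer $l$ selects the member of $\mathcal M$ nearest to $X_l^{(3)}$. Apply $\mathrm{Group}(18\eta,L/(2\beta m))$ to the selected matrices, obtaining $\widehat{\mathbb L}=\{\widehat S_j\}$. Let $\widehat P_j$ be any core point of group $j$.

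**Step 3: Local memberships.** Apply $\mathrm{Group}(\sqrt\eta,n/(2\beta))$ to the rows of $\widehat P_j/(p\sqrt n)$, obtaining sets $\widetilde{\mathcal V}_a$. Let $\widehat B(a,c)$ be the average of $\widehat P_j$ over $\widetilde{\mathcal V}_a\times\widetilde{\mathcal V}_c$, and put

$$
\hat\mu_{ac}=|\widehat S_j|\,|\widetilde{\mathcal V}_c|\,\big(\widehat B(a,c)+\sqrt\eta\,p\big),\qquad
Y_{ic}=\sum_{l\in\widehat S_j}\sum_{i'\in\widetilde{\mathcal V}_c}A_l^{(4)}(i,i').
$$

Give node $i$ a label $a$ that maximizes $\sum_c(Y_{ic}\log\hat\mu_{ac}-\hat\mu_{ac})$. This defines $\widehat{\mathbb V}^j$.

**Step 4: Global memberships.** Output the common refinement $\widehat{\bar{\mathbb V}}$ of the partitions $\widehat{\mathbb V}^j$.

### 3.2 Features of LSV

**Local memberships come first.** TWIST runs K-means with $\bar K$ centers. LSV never groups the nodes into more than $2\beta$ sets at once, so $\bar K$ plays no role.

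**False candidates are allowed.** Most subsets $S$ mix several classes, and we do not try to recognize them. Their candidates lie near the convex hull of $P_1,\dots,P_m$. By Maurey's sampling argument (Pisier, 1981), this hull has an $\eta$-net of size polynomial in $m$. The list is therefore short enough for a single sparse layer to choose from.

**Earlier ideas.** Projecting layers onto singular vectors of their sum is the initialization of Jing et al. (2020), and Lyu et al. (2023) combined it with sample splitting. Our use of Grothendieck's inequality follows Guédon and Vershynin (2016). Edge splitting and the likelihood vote follow Abbe and Sandon (2015); see also Gao et al. (2017). Ding et al. (2024) traded signal for time by searching over subsets in sparse PCA.

## 4 Preliminary results

### 4.1 Notations and definitions

The letters $C,c$, when not used as indices, denote absolute positive constants. The constants $C_\theta,c_\theta$ depend only on $\theta$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_k$ for the $k$-th singular value, and $\kappa(\cdot,\dots,\cdot)$ for a joint cumulant. Put $d=Lnp$, $d_j=L_jnp$ and $\bar P=\sum_jL_jP_j$.

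### 4.2 Signal strengths

**Condition 1.** We have $L\le n$, and the following hold for some $\beta\ge2$.

- (B1) Every $L_j$ is at least $L/(\beta m)$, and every local community has at least $n/\beta$ nodes.
- (B2) Any two rows of the same $B_j$ differ by at least $p/\beta$ in some entry.
- (B3) $\operatorname{dist}(P_j,P_k)\ge1/\beta$ for $j\ne k$.

In particular $K_j\le\beta$. The global communities may have any number and any sizes.

Condition (B2) is weaker than the bound $\sigma_{\min}(B_j)\gtrsim p$ that Jing et al. assume for local recovery. For bounded $K_j$, it also follows from their condition (A1) when $\bar Z$ has the largest possible rank $\sum_jK_j-m+1$. Condition (B3) follows from their (A1) when $\sigma_r^2(\bar Z)\gtrsim n$. If $m\log(2m)=o(L)$ and $L\le n$, Chernoff bounds show that the symmetric model satisfies Condition 1 with $\beta=4/\theta$, with probability tending to one.

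Let $H_u(x,y)=(1-u)x+uy-x^{1-u}y^u$. The Chernoff–Hellinger information of class $j$ is

$$
I_j=\min_{a\ne b}\ \sup_{0<u<1}\ L_j\sum_c|\mathcal V_c^j|\,H_u\big(B_j(a,c),B_j(b,c)\big),
$$

with $I_j=\infty$ if $K_j=1$. In the symmetric model, taking $u=1/2$ gives $I_j\ge h_\theta d_j$.

The signal in the sum of the layers is the largest $\lambda$ such that

$$
\lambda\|P_jx\|^2\le(np)^2\|\bar Px\|\quad\text{for all }j\text{ and all unit vectors }x. \tag{4.1}
$$

**Lemma 1 (Signal strengths).** Under Condition 1, $I_j\ge d_j/(8\beta^3)$ and $\lambda\ge\sigma_r(\bar P)$. If every $B_j$ is positive semidefinite, then also $\lambda\ge d/(\beta m)$.

We call the model *assortative* in the last case.

### 4.3 Splitting and grouping

Let $\mathcal F_k$ be generated by the arrays $A^{(k')}$ with $k'<k$. Let $\mathcal D_k\in\mathcal F_k$ be the event that, in every layer, every node has at most $18\rho n$ edges of colors below $k$. These events decrease in $k$.

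**Lemma 2 (Splitting).** Let $n\ge\Lambda$ and $L\le n$. Then $\mathbb P(\mathcal D_4)\ge1-n^{-3}$. Given $\mathcal F_k$, the entries $A_l^{(k)}(i,i')$, $i<i'$, are independent Bernoulli variables, and $Q_l^{(k)}=\mathbb E[X_l^{(k)}\mid\mathcal F_k]$ has entries in $[0,2p]$. On $\mathcal D_k$, every row of $Q_l^{(k)}-P_{\ell_l}$ has $\ell_1$-norm at most $\eta^2np$, and $\operatorname{dist}(Q_l^{(k)},P_{\ell_l})\le\eta$.

**Lemma 3 (Grouping).** Suppose that points fall into classes of size at least $2h$, whose centers are more than $12s$ apart. Call a point bad if it is farther than $s$ from its own center, and suppose that fewer than $h$ points are bad. Then $\mathrm{Group}(s,h)$ returns one group per class and errs only on bad points. Every core point is within $3s$ of the center corresponding to its group.

### 4.4 A cumulant inequality

A *slot* is a triple $e=(l,i,i')$ with $i\ne i'$. In the symmetric model put $\xi_e=x_{\ell_l}(i)x_{\ell_l}(i')$.

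**Theorem 1 (Cumulants of the mean tensor).** For all $L,m$ and $2\le q\le n$,

$$
\sum_{e_1,\dots,e_q}\kappa(\xi_{e_1},\dots,\xi_{e_q})^2\le(Cqn)^q\,L\,\Big(\frac L{m^2}+q\Big)^{q-1},
$$

where the sum is over all $q$-tuples of slots.

The order $q$ is added to $L/m^2$ rather than multiplying it. This is why Theorem 4 loses no logarithmic factor.

## 5 Main results

### 5.1 Accuracy of the list

We consider two settings.

- **(S)** The subset version is used, and $Lnp\ge\Lambda m$.
- **(P)** The spectral version is used, $np\le1$, $Lnp\ge\Lambda m^2$, and $\beta\lambda\ge\sqrt{\Lambda Lnp}$.

By Lemma 1, the last requirement in (P) is automatic for assortative models.

The spectral version runs in polynomial time. The subset version runs in time $L^{O(t)}n^{O(1)}$, which is polynomial when $np\ge1$ and $\beta,\varepsilon$ are fixed. Thus every assortative model with $Lnp\ge\Lambda m^2$ is covered in polynomial time.

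**Lemma 4 (List).** Assume Condition 1, $n\ge\Lambda$, and either (S) or (P). With probability at least $1-5n^{-3}$, every $P_j$ is within distance $15\eta$ of a member of $\mathcal M$, and $\log|\mathcal M|\le\eta^{-3}m$.

### 5.2 Recovering network classes and memberships

**Theorem 2 (Global and local clustering).** Assume Condition 1, $n\ge\Lambda$, and either (S) or (P). There is an event $\mathcal E$ of probability at least $1-n^{-2}-e^{-n^2p/\Lambda}$ on which LSV finds $m$ classes and

$$
L^{-1}\mathcal L(\widehat{\mathbb L},\mathbb L)\le e^{-n^2p/\Lambda}.
$$

After matching the estimated classes with the true ones,

$$
n^{-1}\,\mathbb E\big[\mathcal L(\widehat{\mathbb V}^j,\mathbb V^j)\,\mathbf 1_{\mathcal E}\big]\le e^{-(1-\varepsilon)I_j}\quad(j\in[m]),
$$

$$
n^{-1}\,\mathbb E\big[\mathcal L(\widehat{\bar{\mathbb V}},\bar{\mathbb V})\,\mathbf 1_{\mathcal E}\big]\le\sum_{j=1}^me^{-(1-\varepsilon)I_j}.
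$$

We compare this with Jing et al. (2020), for fixed $\beta$ and $\varepsilon$.

- *Sparsity.* Condition (1.1) implies $Lnp\gtrsim\bar Km\log^2n+m^3\log^4n$. Theorem 2 needs order $m$, or order $m^2$ for the spectral version.
- *Error.* Markov's inequality gives exact recovery of all node memberships, with probability $1-O(n^{-2})$, once $Lnp$ also exceeds a large multiple of $m\log n$. This includes the whole range (1.1).
- *Initialization.* Their Lemma 5 supplies a warm start when $\sigma_r(\bar P)\gtrsim\sqrt{Lnp}\log^2n$. This implies our requirement on $\lambda$ for large $n$. The subset version needs no such assumption, even for disassortative layers.

### 5.3 Statistical limits

**Theorem 3 (Lower bound).** In the symmetric model, condition on the layer labels and put

$$
\delta_j=\tfrac12\exp\Big\{-h_\theta d_j-C_\theta\big(\sqrt{d_j}+d_jp+d_j/\sqrt n\big)\Big\}.
$$

Any estimators, even ones that know the layer labels, satisfy

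$$
3n^{-1}\mathbb E\,\mathcal L(\widehat{\mathbb V}^j,\mathbb V^j)\ge\delta_j-2^{1-n},\qquad
3n^{-1}\mathbb E\,\mathcal L(\widehat{\bar{\mathbb V}},\bar{\mathbb V})\ge1-e^{-\sum_j\delta_j}-e^{-(n-1)2^{-m}}.
$$

Consistent recovery of all local partitions therefore requires $Lnp/m\to\infty$. The exponent in Theorem 2 is optimal when $1\ll d_j\ll n$. For global memberships we obtain a sharp threshold.

**Corollary 1.** In the symmetric model let $m\to\infty$, $2^m=o(n)$, $m\log m=o(L)$ and $L\le n$. Fix $\gamma\in(0,1)$.

1. If $h_\theta Lnp\ge(1+\gamma)m\log m$, the subset version with $\varepsilon=\gamma/4$ has $n^{-1}\mathbb E\,\mathcal L(\widehat{\bar{\mathbb V}},\bar{\mathbb V})\to0$.
2. If $h_\theta Lnp\le(1-\gamma)m\log m$, every estimator has $n^{-1}\mathbb E\,\mathcal L(\widehat{\bar{\mathbb V}},\bar{\mathbb V})\ge1/3-o(1)$.

### 5.4 Computational limits

In the symmetric model, consider the targets

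$$
y_{\rm loc}=x_{\ell_1}(1)\,x_{\ell_1}(2),\qquad y_{\rm glo}=m^{-1/2}\sum_jx_j(1)\,x_j(2).
$$

The first records whether two nodes share a community in the first layer. The second is the standardized $(1,2)$ entry of $\bar Z\bar Z^\top$. Both have mean zero and variance one.

**Theorem 4 (Low-degree barrier).** Suppose that $1\le D<n$ and

$$
np\,\big(L/m^2+D\big)\le c_\theta.
$$

Then every polynomial $f$ in the entries of $A_1,\dots,A_L$ with degree at most $D$ and $\mathbb Ef^2\le1$ satisfies

$$
|\mathbb E[f\,y_{\rm loc}]|\le n^{-1/2},\qquad|\mathbb E[f\,y_{\rm glo}]|\le(m/n)^{1/2}.
$$

Suppose that $L\le n$, $np=o(1/\log n)$ and $m\ll Lnp\le c_\theta m^2/2$. Theorem 2 recovers the local memberships consistently in time $\exp\{O(\log L/(np))\}$. By Theorem 4, polynomials of degree $c_\theta/(2np)$ have vanishing correlation with both targets. Under the usual correspondence between degree and logarithmic running time, these bounds match up to the factor $\log L$.

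Theorem 4 is unconditional for polynomials. For general algorithms it is evidence of hardness, not a proof.

The framework is that of Schramm and Wein (2022). Luo and Gao (2024) and Chin et al. (2025) proved related barriers for one network with many communities. Here every layer has two communities and, unlike in Lei et al. (2024), no signs cancel. The difficulty comes only from the number of classes.

## 6 Conclusion and discussion

For $L\le n$, recovering the local communities of an MMSBM requires total degree $Lnp\gg m$, and this is enough. Order $m^2$ is enough for polynomial time in assortative models, and low-degree polynomials fail below it when the layers are sparse.

Several questions remain. For fixed $\varepsilon$ our constant $\Lambda$ is polynomial in $\beta$, so the $K_j$ may grow, but we have not optimized this dependence. Condition (B2) excludes classes that barely separate their own communities. The exact constant at order $m^2$ and the range $L>n$ are also not settled here.

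## 7 Proofs

Since $C_1$ is large, the absolute constants and fixed powers of $\beta$ that occur below are absorbed by $\eta^{-1/2}$. We often use $n^2p\ge d$, which follows from $L\le n$. We also use the following Chernoff bound: a sum of independent Bernoulli variables with mean at most $x/6$ exceeds $x$ with probability at most $2^{-x}$.

### 7.1 Proof of Lemma 1

For $x,y\in[0,p]$ we have $H_{1/2}(x,y)=\frac12(\sqrt x-\sqrt y)^2\ge(x-y)^2/(8p)$. With (B1) and (B2), this gives the bound on $I_j$.

Let $x$ be a unit vector and $x'$ its projection onto the column space of $\bar Z$. Then $\|P_jx\|^2\le(np)^2\|x'\|$ and $\|\bar Px\|\ge\sigma_r(\bar P)\|x'\|$. Hence $\lambda\ge\sigma_r(\bar P)$. In the assortative case,

$$
\|P_jx\|^2\le np\,x^\top P_jx\le np\,x^\top\bar Px/L_j\le np\,\|\bar Px\|/L_j,
$$

so $\lambda\ge\min_jd_j\ge d/(\beta m)$. ∎

### 7.2 Proof of Lemma 2

The Chernoff bound gives $\mathbb P(\mathcal D_4^c)\le n^22^{-18\rho n}\le n^{-3}$. Different pairs and layers remain independent given $\mathcal F_k$.

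Consider an entry with edge probability $P$. If it lies on the diagonal or carries an earlier color, the entry of $Q_l^{(k)}$ is zero. Otherwise it equals $P/(1-(k-1)\rho P)$ for $k\le3$, and $(1-3\rho)P/(1-3\rho P)$ for $k=4$. Both values are within $6\rho p$ of $P$.

On $\mathcal D_k$, each row of the difference thus has $\ell_1$-norm at most $(24\rho n+1)p\le\eta^2np$. Its entries are at most $p$ in absolute value, which gives the Frobenius bound. ∎

### 7.3 Proof of Lemma 3

Every class has more than $h$ good points, so every good point is a core point. Every core point has a good point within $2s$, and hence a center within $3s$. Two core points are within $6s$ of each other exactly when these centers coincide. ∎

### 7.4 Proof of Lemma 4

**Subset version.** Since $L_jnp\ge\Lambda/\beta\ge\eta^{-10}$, we have $t\le L_j$ for all $j$. Put $P_S=t^{-1}\sum_{l\in S}P_{\ell_l}$. For fixed $S$ and $u,v\in\{\pm1\}^n$, Bernstein's inequality gives

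$$
\mathbb P\big\{u^\top(X_S-\mathbb EX_S)v>\eta^3n^2p\big\}\le\exp(-c\eta^9tn^2p).
$$

The logarithm of the number of triples $(S,u,v)$ is at most $2n+t\log(eL/t)$. Here $n\le\eta^{10}tn^2p$. Also $\log(eL/t)\le\log(n^2p)\le\eta^{10}n^2p$, because $n^2p\ge\Lambda$. The diagonal of $P_S$ contributes at most $np\le\eta^3n^2p$. Hence, with probability at least $1-e^{-n}$,

$$
\max_{S,u,v}\ u^\top(X_S-P_S)v\le2\eta^3n^2p.
$$

Grothendieck's inequality states that $|\sum_{i,i'}W(i,i')\langle a_i,b_{i'}\rangle|\le2\max_{u,v}u^\top Wv$ for every real matrix $W$ and all vectors $a_i,b_{i'}$ of norm at most one.

Each $P_j$ lies in $\mathcal C$: take the rows of $Z_j$ and of $Z_jB_j/p$ as the vectors. Hence $P_S\in\mathcal C$, and the exact projection $M$ of $X_S$ satisfies

$$
\|M-P_S\|_F^2\le\langle X_S-P_S,\,M-P_S\rangle\le8\sqrt\beta\,\eta^3n^2p^2\le\eta^2n^2p^2.
$$

Thus $\operatorname{dist}(M_S,P_S)\le2\eta$ for every $S$. Taking $S\subset S_j$ and using the maximality of $\mathcal M$ proves the first claim.

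Let $k=\lceil\eta^{-2}\rceil$. Draw $k$ layers independently and uniformly from $S$, and average their matrices $P_{\ell_l}$. This average has expected squared distance at most $1/k$ from $P_S$. Therefore every $M_S$ is within $3\eta$ of one of the at most $m^k$ averages of $k$ class matrices. No two members of $\mathcal M$ are that close to the same average, so $|\mathcal M|\le m^k$.

**Spectral version.** We first show that, with probability at least $1-3n^{-3}$,

$$
E:=\|\widehat\Sigma-\bar P\|\le C\sqrt d/\rho. \tag{7.1}
$$

We use two published results.

- *Le et al. (2017).* Let a graph have independent edges with largest probability $d_0/n$, and adjacency matrix $G$. With probability at least $1-n^{-3}$ the following holds. If the edges at any set of at most $10n/d_0$ nodes are deleted, leaving a graph $G'$ of maximum degree $d'$, then $\|G'-\mathbb EG\|\le C(\sqrt{d_0}+\sqrt{d'})$.
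- *Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13).* Let $W$ be symmetric with independent centered entries bounded by $b$, and let the variances in each row sum to at most $\sigma^2$. Then $\|W\|\le C(\sigma+b\sqrt{\log n})$ with probability at least $1-n^{-3}$.

Note that $Lp\le np\le1$. Suppose that $d\le\sqrt n$, and let $G$ be the simple graph of color 1. Then $d_0\le d$ and $\|\mathbb EG-\rho\bar P\|\le n(Lp)^2+Lp\le2$. Put $s=\lceil n/d\rceil$. A fixed set of $s$ nodes meets more than $6sd$ edges with probability at most $2^{-6n}$. By a union bound, with probability at least $1-2^{-5n}$ all degrees other than the $s$ largest are at most $12d$. The first result gives (7.1).

If $d>\sqrt n$, truncate the entries of $\sum_lA_l^{(1)}$ at $20\log n$. Each entry changes with probability at most $n^{-13}$, and its mean changes by at most $n^{-12}$. The second result, with $\sigma^2=d$ and $b=20\log n$, gives (7.1).

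Condition now on $\mathcal F_2$, and assume (7.1) and $\mathcal D_2$. Since $\operatorname{rank}\bar P\le\beta m$, Weyl's inequality gives $\|\widehat\Sigma(I-\Pi)\|\le E$. Hence $\|\bar P(I-\Pi)\|\le2E$. By (4.1) and $\operatorname{rank}P_j\le\beta$,

$$
\operatorname{dist}(P_j,\Pi P_j\Pi)\le2\sqrt{2\beta E/\lambda}\le\eta,
$$

because $E/\lambda\le C\beta\eta^7$.

For unit vectors $u,v$, the conditional variance of $u^\top X_l^{(2)}v$ is at most $4p/\rho$. Sum this over pairs from an orthonormal basis of the range of $\Pi$. Markov's inequality and $m^2\le Lnp/\Lambda$ give

$$
\mathbb P\Big\{\operatorname{dist}\big(\Pi X_l^{(2)}\Pi,\ \Pi Q_l^{(2)}\Pi\big)>\eta\ \Big|\ \mathcal F_2\Big\}\le\frac{4\beta^2m^2}{\rho\eta^2n^2p}\le\frac L{16n}.
$$

Outside this event, $\operatorname{dist}(M_l,P_{\ell_l})\le3\eta$ by Lemma 2, since clipping cannot increase the distance.

These events are conditionally independent over $l$. So more than half the layers of $S_j$ fail with probability at most $(L/(4n))^{L_j/2}$. As $np\le1$, we have $L\ge\Lambda m^2$ and therefore $L_j\ge16\sqrt L$. Treating $L\le\sqrt n$ and $L>\sqrt n$ separately shows that this probability is at most $n^{-4}$.

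If no class fails in this way, every $P_j$ has a retained candidate within $3\eta$, and so a member of $\mathcal M$ within $15\eta$. The balls of radius $6\eta$ around the members of $\mathcal M$ are disjoint, and each contains $M_l$ for at least $L/(2\beta m)$ indices. Thus $|\mathcal M|\le2\beta m$. ∎

### 7.5 Proof of Theorem 2

**Network classes.** Condition on $\mathcal F_3$, and assume $\mathcal D_3$ and the conclusion of Lemma 4. Fix $l\in S_j$ and write $X=X_l^{(3)}$ and $Q=Q_l^{(3)}$.

Some $M^*\in\mathcal M$ has $\operatorname{dist}(M^*,Q)\le16\eta$. Any $M$ with $\operatorname{dist}(M,P_j)>18\eta$ has $\operatorname{dist}(M,Q)>17\eta$. If the layer selects such an $M$, then

$$
2\langle X-Q,\,M-M^*\rangle\ge33\eta^2n^2p^2.
$$

The entries of $M-M^*$ are at most $p$ in absolute value. By Bernstein's inequality, this event has probability at most $\exp(-c\eta^7n^2p)$. Since $\log|\mathcal M|\le\eta^{17}n^2p$, the selected matrix is farther than $18\eta$ from $P_j$ with probability at most $\exp(-2\eta^8n^2p)$.

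By Markov's inequality, with probability at least $1-e^{-\eta^8n^2p}$ the number of such layers is at most

$$
Le^{-\eta^8n^2p}\le\eta L/(\beta m).
$$

Let $\mathcal E\in\mathcal F_4$ be the intersection of this event, $\mathcal D_4$ and the event of Lemma 4. It has the required probability. On $\mathcal E$, Lemma 3 gives the stated bound for the layers, together with

$$
|\widehat S_j\,\triangle\,S_j|\le\eta L_j,\qquad\operatorname{dist}(\widehat P_j,P_j)\le54\eta\qquad(j\in[m]).
$$

**Local memberships.** Condition on $\mathcal F_4$, assume $\mathcal E$, and fix $j$. Distinct rows of $P_j/(p\sqrt n)$ are at least $\beta^{-3/2}$ apart. At most $54^2\eta n$ rows of $\widehat P_j/(p\sqrt n)$ have error above $\sqrt\eta$. By Lemma 3 there are $K_j$ sets $\widetilde{\mathcal V}_a$, and after relabeling they misplace at most $54^2\eta n$ nodes. It follows that $|\widehat B(a,c)-B_j(a,c)|\le C\beta^2\eta p$. We may assume $K_j\ge2$.

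Put $\mu_{ac}=L_j|\mathcal V_c^j|B_j(a,c)$. Fix any $i\in\mathcal V_a^j$, and let $\nu_c$ be the conditional mean of $Y_{ic}$. The preceding bounds and Lemma 2 give, for all $b$ and $c$,

$$
\hat\mu_{bc}=\mu_{bc}+\sqrt\eta\,L_j|\mathcal V_c^j|p+O(\beta^2\eta d_j),\qquad\nu_c=\mu_{ac}+O(\eta d_j).
$$

Hence both $\hat\mu_{bc}-\mu_{bc}$ and $\hat\mu_{ac}-\nu_c$ lie in $[0,2\sqrt\eta\,d_j]$.

The $Y_{ic}$ are independent sums of independent Bernoulli variables. For $b\ne a$ and $u\in[\varepsilon/4,1-\varepsilon/4]$, the probability that $b$ scores at least as high as $a$ is therefore at most

$$
\exp\sum_c\Big[\nu_c\big((\hat\mu_{bc}/\hat\mu_{ac})^u-1\big)-u(\hat\mu_{bc}-\hat\mu_{ac})\Big]
\le\exp\Big\{-\sum_cH_u(\hat\mu_{ac},\hat\mu_{bc})+2\beta\sqrt\eta\,d_j\Big\}.
$$

Subadditivity of $x\mapsto x^u$ and $x\mapsto x^{1-u}$ gives

$$
H_u(\hat\mu_{ac},\hat\mu_{bc})\ge H_u(\mu_{ac},\mu_{bc})-6\eta^{\varepsilon/8}d_j.
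$$

By Lemma 1, the total loss in the exponent is at most $8\beta(\varepsilon/\beta)^{C_1/8}d_j\le\varepsilon I_j/4$.

The function $u\mapsto\sum_cH_u(\mu_{ac},\mu_{bc})$ is concave and nonnegative on $(0,1)$. Its maximum over $[\varepsilon/4,1-\varepsilon/4]$ is thus at least $(1-\varepsilon/4)I_j$. Summing over $b$, node $i$ is misclassified with probability at most $\beta e^{-(1-\varepsilon/2)I_j}$. This is at most $e^{-(1-\varepsilon)I_j}$, because $I_j\ge\Lambda/(8\beta^4)$.

**Global memberships.** Removing every node with a wrong local label makes $\widehat{\bar{\mathbb V}}$ and $\bar{\mathbb V}$ equal. Summing the local bounds completes the proof. ∎

### 7.6 Proof of Theorem 3 and Corollary 1

**A testing bound.** Fix a node $i$, and reveal the memberships of all other nodes. The observations relevant to $x_j(i)$ are $x_j(i')$ and $A_l(i,i')$ for $i'\ne i$ and $l\in S_j$. Let $f_\pm$ be their mass functions when $x_j(i)=\pm1$. Put $p_\pm=p(1\pm\theta)/2$ and

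$$
b=\sqrt{p_+p_-}+\sqrt{(1-p_+)(1-p_-)},\qquad\text{so that}\qquad-\log b\le h_\theta p+C_\theta p^2.
$$

Let $\mathbb E_*$ refer to the law proportional to $\sqrt{f_+f_-}$, and let $W=\log(f_+/f_-)$. By Jensen's inequality, the Bayes error is

$$
\tfrac12\sum\min(f_+,f_-)=\tfrac12b^{(n-1)L_j}\,\mathbb E_*e^{-|W|/2}\ge\tfrac12b^{(n-1)L_j}\exp\big(-\tfrac12\sqrt{\mathbb E_*W^2}\big).
$$

Under this law the signs $x_j(i')$ are uniform, and the edges are independent of them and of each other, with probability at most $C_\theta p$. Moreover $W=\sum_{i'}x_j(i')\sum_l\zeta_{li'}$, where $\zeta_{li'}$ depends only on $A_l(i,i')$. It is $O_\theta(1)$ on an edge and $O_\theta(p)$ otherwise. Thus $\mathbb E_*W^2\le C_\theta n(L_jp+L_j^2p^2)$, and the Bayes error is at least $\delta_j$.

The $m$ experiments are independent. Every guess of $(x_j(i))_{j\le m}$ is therefore wrong with probability at least $1-e^{-\sum_j\delta_j}$.

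**From a partition to a guess.** Given $\widehat{\bar{\mathbb V}}$, guess the memberships of $i$ by copying those of a uniformly random other node in its estimated part. Guess arbitrarily if there is none. Let $R$ be a smallest set whose removal makes the estimated and true partitions agree. Wrong guesses arise in three ways.

- Nodes of $R$ account for at most $|R|$ of them.
- In an estimated part of size $s\ge2$ with $w$ nodes of $R$, the other nodes make at most $(s-w)w/(s-1)\le w$ wrong guesses on average.
- A node outside $R$ that is alone in its estimated part is the only node of its true community outside $R$. The number of such nodes is at most $|R|$ plus the number of true singletons.

The expected number of true singletons is $n(1-2^{-m})^{n-1}$. Comparing with the testing bound proves the global inequality. The same argument for a single class proves the local one. ∎

**Corollary 1.** With probability tending to one, Condition 1 holds and $L_j=(1+o(1))L/m$ uniformly in $j$. In the first case, $\sum_je^{-(1-\varepsilon)I_j}\to0$ because $(1-\gamma/4)(1+\gamma)>1$, and Theorem 2 applies. In the second case, $p\to0$ and $\sum_j\delta_j\ge m^{\gamma-o(1)}\to\infty$, and Theorem 3 applies. ∎

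### 7.7 Proof of Theorem 1

We need one lemma for the nodes and one for the layers.

For a loopless multigraph $G$ without isolated vertices, consider the ways to pair the half-edges at each vertex. Let $\mathrm{Eul}(G)$ count those that link all edges into one closed trail. For independent uniform signs $x(v)$, let $\kappa_0(G)$ be the joint cumulant of the variables $x_e=x(u)x(v)$, one for each edge $e=uv$.

**Lemma 5.** If $G$ has $q$ edges, then $|\kappa_0(G)|\le(16e)^q\,\mathrm{Eul}(G)$.

*Proof.* If $G$ is disconnected, the cumulant vanishes by independence. If some degree is odd, it vanishes by flipping the sign at that vertex. So assume that $G$ is connected with even degrees. The argument combines a walk bound in the spirit of Fisher (1967) with an induction on ratios of partition functions, as in Scott and Sokal (2005).

Give each edge $e=uv$ a complex weight with $|w_e|\le\frac14(\deg u\,\deg v)^{-1/2}$. For a set $F$ of edges put

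$$
Z_F=\mathbb E\prod_{e\in F}(1+w_ex_e),\qquad Z_F^{uv}=\mathbb E\Big[x(u)x(v)\prod_{e\in F}(1+w_ex_e)\Big].
$$

Let $N(u,v)$ be the number of edges $uv$ in $G$ times $\frac14(\deg u\,\deg v)^{-1/2}$. Since $4N$ is a normalized adjacency matrix, $\|N\|\le1/4$. Hence $\Gamma=\sum_{k\ge1}(2N)^k$ has $\|\Gamma\|\le1$. We claim that

$$
Z_F\ne0\quad\text{and}\quad|Z_F^{uv}/Z_F|\le\Gamma(u,v)\quad(u\ne v). \tag{7.2}
$$

This is clear for $F=\emptyset$, and we induct on $|F|$. Let $e_s=uv_s$, $s=1,2,\dots$, be the edges of $F$ at $u$, and put $F_s=F\setminus\{e_1,\dots,e_s\}$. Then

$$
Z_{F_{s-1}}=Z_{F_s}+w_{e_s}Z_{F_s}^{uv_s},\qquad\sum_s|w_{e_s}|\,\Gamma(u,v_s)\le(N\Gamma)(u,u)\le\tfrac14.
$$

By the induction hypothesis, $|Z_F|\ge\frac34|Z_{F_s}|>0$ for every $s\ge1$. Choosing $u$ on an edge of $F$ shows that $Z_F\ne0$.

Next, $Z_F^{uv}$ is the total weight of the subsets of $F$ whose odd-degree vertices are $u$ and $v$. Splitting by the first edge at $u$ gives $Z_F^{uv}=\sum_sw_{e_s}Z_{F_s}^{v_sv}$, where $Z_{F_s}^{vv}=Z_{F_s}$. Therefore

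$$
|Z_F^{uv}/Z_F|\le\big(2N(I+\Gamma)\big)(u,v)=\Gamma(u,v),
$$

which proves (7.2).

Let $F$ consist of all edges of $G$ except one edge $uv$. Then $\kappa_0(G)$ is the coefficient of $\prod_{e\in F}w_e$ in $Z_F^{uv}/Z_F$. By (7.2) this function is analytic and bounded by one on the polydisc of allowed weights. With $a_v=\deg(v)/2$, Cauchy's estimate gives

$$
|\kappa_0(G)|\le4^q\prod_v(2a_v)^{a_v}\le(16e)^q\prod_v(a_v-1)!.
$$

Orient $G$ along an Euler circuit. By the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951), the number of Euler circuits of this digraph is $\prod_v(a_v-1)!$ times the number of arborescences with a given root, which is at least one. Distinct circuits give distinct pairings. ∎

The next bound is due to Féray et al. (2016, Chapter 9). We include its short proof. Write $\mathrm{ST}(G)$ for the number of spanning trees of $G$.

**Lemma 6.** Let $J_1,\dots,J_k$ be bounded random variables. Let $G$ be a graph on $[k]$ such that disjoint subfamilies with no edge between them are independent. For a partition $\pi$ of $[k]$, put $M_\pi=\prod_{T\in\pi}\mathbb E\prod_{s\in T}J_s$. Then

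$$
|\kappa(J_1,\dots,J_k)|\le2^{k-1}\,\mathrm{ST}(G)\,\max_\pi|M_\pi|.
$$

*Proof.* Start from $\kappa=\sum_\sigma(-1)^{|\sigma|-1}(|\sigma|-1)!\,M_\sigma$. Splitting the parts of $\sigma$ into their connected components gives a partition $\pi$ with $M_\pi=M_\sigma$. The $\sigma$ that lead to a given $\pi$ correspond to the partitions of the quotient graph $G/\pi$ into independent sets. The coefficient of $M_\pi$ is therefore the linear coefficient of the chromatic polynomial of $G/\pi$. By deletion and contraction, its absolute value is at most $\mathrm{ST}(G/\pi)$.

A spanning tree of $G/\pi$ extends to a spanning tree of $G$ in which the edges inside parts are marked. The marked tree determines both $\pi$ and the original tree. Hence these coefficients sum in absolute value to at most $2^{k-1}\mathrm{ST}(G)$. ∎

**Conditioning on the labels.** We use the law of total cumulance (Brillinger, 1969), as Even et al. (2025) did for other latent models. Write a tuple of slots as $(\mathbf l,\mathbf i)\in[L]^q\times[n]^{2q}$.

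For $B\subset[q]$, let $G_B$ be the multigraph formed by the node pairs of the slots in $B$. Let $J_B$ indicate that the layers of these slots all have the same label. Since $x_1,\dots,x_m$ are independent, the cumulant of $(\xi_{e_s})_{s\in B}$ given the labels is $J_B\kappa_0(G_B)$. Hence

$$
\kappa(\xi_{e_1},\dots,\xi_{e_q})=\sum_\pi\kappa(J_B:B\in\pi)\prod_{B\in\pi}\kappa_0(G_B),
$$

where $\pi$ runs over the partitions of $[q]$.

A perfect matching $\tau$ of the $2q$ half-edges links the $q$ edges into cycles. These form a partition $\pi_\tau$ of $[q]$ with $k(\tau)$ parts. Let $\mathbf 1_\tau(\mathbf i)$ indicate that matched half-edges carry the same node, and put $\kappa_\tau(\mathbf l)=\kappa(J_B:B\in\pi_\tau)$. By Lemma 5, the cumulant above is at most $(16e)^q\sum_\tau\mathbf 1_\tau(\mathbf i)|\kappa_\tau(\mathbf l)|$ in absolute value. By the Cauchy–Schwarz inequality,

$$
\kappa(\xi_{e_1},\dots,\xi_{e_q})^2\le(16e)^{2q}\sum_{\tau,\tau'}\mathbf 1_\tau(\mathbf i)\,\mathbf 1_{\tau'}(\mathbf i)\,\kappa_\tau(\mathbf l)^2. \tag{7.3}
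$$

**Summing over the layers.** Fix $\tau$, and write $k=k(\tau)$ and $\mu=L/m^2$. Let $v(\mathbf l)$ be the number of distinct layers in $\mathbf l$. Join two parts of $\pi_\tau$ when they share a layer, and call this graph $G_{\mathbf l}$.

A moment of the $J_B$ equals $m^{-a}$, where $a$ is the number of edges in a spanning forest of the equalities that it imposes on the layers. If $G_{\mathbf l}$ is connected, the forests appearing in any product $M_\pi$ together connect all $v(\mathbf l)$ layers. So $M_\pi\le m^{-(v(\mathbf l)-1)}$. Lemma 6 and the bound $\mathrm{ST}(G_{\mathbf l})\le q^k$ give

$$
\kappa_\tau(\mathbf l)^2\le4^qq^k\,\mathrm{ST}(G_{\mathbf l})\,m^{-2(v(\mathbf l)-1)}.
$$

For each edge of a spanning tree of $G_{\mathbf l}$, choose two slots with the same layer, one in each of the two parts. By the weighted Cayley formula, the number of possible trees with such choices is $q^{k-2}\prod_{B\in\pi_\tau}|B|\le2^qq^{k-1}$.

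Each choice leaves $q-k+1$ free layer variables. Sum over them one at a time. The first contributes $L$. Each later one either repeats one of at most $q$ layers or takes a new layer with weight $m^{-2}$, so it contributes at most $\mu+q$. Consequently

$$
\sum_{\mathbf l}\kappa_\tau(\mathbf l)^2\le4^qq^k\cdot2^qq^{k-1}L(\mu+q)^{q-k}\le8^qq^{k}L(\mu+q)^{q-1}. \tag{7.4}
$$

**Summing over the nodes.** For a fixed perfect matching $\tau_0$ of $2q$ points, exposing the pairs of $\tau$ one at a time gives

$$
\sum_\tau z^{\#\{\text{cycles of }\tau\cup\tau_0\}}=z(z+2)\cdots(z+2q-2).
$$

With $z=n$, this gives $\sum_{\tau'}\sum_{\mathbf i}\mathbf 1_\tau(\mathbf i)\mathbf 1_{\tau'}(\mathbf i)\le(3n)^q$ for each $\tau$. With $z=q$, it gives $\sum_\tau q^{k(\tau)}\le(3q)^q$. Inserting these bounds and (7.4) into (7.3) proves the theorem. ∎

### 7.8 Proof of Theorem 4

We use the cumulant method of Schramm and Wein (2022), written with a dual certificate as in Sohn and Wein (2025).

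Let $y=y_{\rm loc}=\xi_{(1,1,2)}$. Index the observations $A_e$ by the slots with $i<i'$, and put $P_e=p(1+\theta\xi_e)/2$. For a set $T$ of such slots let $\kappa_T=\kappa(y,(P_e)_{e\in T})$, so that $\kappa_\emptyset=0$. Define

$$
g=\sum_{|T|\le D}\kappa_T\prod_{e\in T}\frac{A_e-P_e}{P_e(1-P_e)}.
$$

For $|U|\le D$, conditioning on the latent variables and using the moment–cumulant recursion gives

$$
\mathbb E\Big[g\prod_{e\in U}A_e\Big]=\sum_{T\subset U}\kappa_T\,\mathbb E\prod_{e\in U\setminus T}P_e=\mathbb E\Big[y\prod_{e\in U}P_e\Big]=\mathbb E\Big[y\prod_{e\in U}A_e\Big].
$$

The observations are binary, so these monomials span the polynomials of degree at most $D$. Hence $\mathbb E[fy]=\mathbb E[fg]$, and it remains to bound $\mathbb Eg^2$.

The terms of $g$ are conditionally orthogonal, and $P_e(1-P_e)\ge p(1-\theta)^2/4$. Therefore

$$
\mathbb Eg^2\le\sum_{k=1}^D\Big(\frac{p\theta^2}{(1-\theta)^2}\Big)^k\sum_{|T|=k}\kappa\big(y,(\xi_e)_{e\in T}\big)^2.
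$$

Apply Theorem 1 with $q=k+1$. By symmetry, all $Ln(n-1)$ choices of the first slot contribute equally, and each $T$ can be ordered in $k!$ ways. The inner sum is thus at most

$$
\frac{\big(C(k+1)n\big)^{k+1}\big(L/m^2+k+1\big)^k}{n(n-1)\,k!}\le\frac1n\Big(C'n\big(L/m^2+D\big)\Big)^k.
$$

For small $c_\theta$ we obtain $\mathbb Eg^2\le n^{-1}\sum_{k\ge1}2^{-k}=1/n$, which proves the first bound.

For the second, add an independent layer, numbered $0$, on which $f$ does not depend. This at most doubles $L/m^2$, which we absorb into $c_\theta$. Apply the first bound to the target $x_{\ell_0}(1)x_{\ell_0}(2)$. Averaging over $\ell_0$ gives

$$
m^{-1/2}\,|\mathbb E[f\,y_{\rm glo}]|=\big|\mathbb E[f\,x_{\ell_0}(1)x_{\ell_0}(2)]\big|\le n^{-1/2}.\qquad∎
$$
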